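# REGIONS OF STABILITY UP TO A CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A convex program that violates Slater's condition may lose a whole piece of its feasible set under an arbitrarily small change of data. One therefore looks for sets of data on which this cannot happen. We consider

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in\mathscr P=\{1,\dots,m\},$$

with functions continuous on $R^n\times R^p$ and convex in $x$. The feasible set is $F(\theta)$. Throughout, $\theta^*$ is fixed and $F^*=F(\theta^*)$ is *nonempty and bounded*.

Zlobec [10] works with five regions of stability $M,V,W,Z_1,Z_2$, and others have been added since (see [6], [11]). The simplest is
$$M(\theta^*)=\{\theta: F^*\subset F(\theta)\}.$$
It is noted in [10] that $M$ and $V$ are not comparable. That comparison is made in fixed coordinates, although stability is unaffected by a substitution $x\mapsto T_\theta(x)$ which tends to the identity. After a suitable affine substitution, each of the five regions lies locally in $M$.

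This suggests a question. *Up to a change of variables, is $M$ the only region of stability?* Affine changes matter most, because they preserve convexity.

We show that polynomial changes always suffice if their degree may grow as $\theta\to\theta^*$. The main result, Theorem 4.1, decides when the degree can be kept bounded. It assumes that the constraints binding on all of $F^*$ are linear and remain linear under perturbation. The other constraints are arbitrary convex functions. Let $q$ be the number of binding constraints and let $r=n-\dim F^*$. Consider the condition

**(A)** *Either $q\le r+2$, or there are at least $r$ binding constraints each of which, when deleted alone, leaves a system satisfying Slater's condition.*

Affine changes then suffice for all regions of stability of all such perturbations if, and only if, (A) holds or $F^*$ is a simplex. Changes of bounded degree suffice if, and only if, (A) holds or $F^*$ is affinely equivalent to a product of simplices.

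General criteria for continuity of $F$ can be found in [3], [11]. The earlier work closest to our proof concerns tensor products of cones. Aubrun, Lami, Palazuelos and Plávala [1], extending Namioka and Phelps [8], showed that the minimal and maximal tensor products of two proper cones agree only when one cone is simplicial. This corresponds to degree one, as does the question of exactness of affine decision rules in robust optimization [4], [12]. Aubrun, Müller-Hermes and Plávala [2] studied a hierarchy corresponding to higher degrees. They proved that it stops at level $\nu$ *for all first cones at once* exactly when the base of the second cone is a product of at most $\nu$ simplices.

A given program does not let us choose the first cone, so that theorem does not answer our question. Theorem 3.1 decides termination for each *individual* polyhedral cone against an arbitrary convex body. It also bounds the terminal level independently of the number of simplices. Its proof uses the geometric characterization of products of simplices from [2].

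Section 2 defines the degree of a region. Section 3 contains the theorem on cones, and Section 4 the main result. In Section 5 we drop linearity and find the exact largest degree under arbitrary convex perturbations. Section 6 gives three applications.

## 2. THE DEGREE OF A REGION OF STABILITY

As in [10], put
$$\mathscr P^=(\theta)=\{k\in\mathscr P: f^k(\cdot,\theta)=0\text{ on }F(\theta)\},\qquad F^=(\theta)=\{x:f^k(x,\theta)=0,\ k\in\mathscr P^=(\theta)\}.$$
We write $\mathscr P^=$ for $\mathscr P^=(\theta^*)$ and call these constraints *binding*.

A set $S\ni\theta^*$ is a *region of stability* if $\operatorname{dist}(y,F(\theta))\to0$ for every $y\in F^*$ as $\theta\to\theta^*$ in $S$. This amounts to requiring [10, Definition 2.1] for every objective. One direction follows from (F2) below, and the other by taking $f^0=\|x-y\|^2$.

A *change of variables* is a polynomial bijection of $R^n$ with a polynomial inverse.

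**Definition 2.1.** The set $S$ is *reducible to $M$* if, for $\theta\in S$ near $\theta^*$, there are changes of variables $T_\theta$ such that
$$T_\theta(F^*)\subset F(\theta),$$
$T_{\theta^*}$ is the identity, and $T_\theta\to T_{\theta^*}$ uniformly on bounded sets. The *degree* of $S$ is the least $\nu\ge1$ for which all $T_\theta$ can be taken of degree at most $\nu$. It is infinite if there is no such $\nu$.

The inclusion says that $\theta$ belongs to the region $M(\theta^*)$ of the constraints $f^k(T_\theta x,\theta)\le 0$. None of our lower bounds on the degree uses invertibility.

Choose affine coordinates $x=(s,z)\in R^d\times R^r$ in which
$$F^*=G\times\{0\},\qquad 0\in\operatorname{int}G .$$
We call $G$ a *product of $j$ simplices* if it is affinely equivalent to a Cartesian product of $j$ simplices of positive dimension. A point counts as one simplex. Three elementary facts will be used.

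**(F1)** Every compact subset of $\operatorname{ri}F^*$ has a neighbourhood on which the constraints outside $\mathscr P^=$ hold strictly for all $\theta$ near $\theta^*$.

Indeed, a convex function which is nonpositive on $F^*$ and zero at a relative interior point vanishes on $F^*$.

**(F2)** For each $\varepsilon>0$, the set $F(\theta)$ lies within distance $\varepsilon$ of $F^*$ for $\theta$ near $\theta^*$.

To see this, let $g=\max_{k\in\mathscr P} f^k$. For some $\eta>0$ and all $\theta$ near $\theta^*$, we have $g(0,\theta)<\eta$, while $g(x,\theta)>\eta$ when $\operatorname{dist}(x,F^*)=\varepsilon$. By convexity $g>\eta$ at all greater distances.

**(F3)** If the sets $C(\theta)\subset R^d$ are convex and $\operatorname{dist}(y,C(\theta))\to0$ for all $y$ in an open convex set $O$, then every compact subset of $O$ eventually lies in $C(\theta)$.

For this, enclose the subset in the interior of a polytope in $O$ and approximate its vertices.

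**Lemma 2.2.** *Suppose that each $\lambda\in(0,1)$ admits an integer $\nu_\lambda\ge1$ with the following property. For all $\theta\in S$ sufficiently near $\theta^*$ there is a polynomial map $\zeta:R^d\to R^r$ of degree at most $\nu_\lambda$ with*
$$(\lambda s,\zeta(s))\in F(\theta)\quad\text{for all } s\in G.\tag{2.1}$$
*Then $S$ is reducible to $M$, and its degree is at most $\sup_\lambda\nu_\lambda$.*

Proof. Fix $\lambda$. By (F2), $\zeta\to0$ uniformly on $G$. Since its degree is bounded, the convergence is uniform on bounded sets.

Choose $\rho_i\downarrow0$ so that, for $\lambda=1-1/i$ and $\theta\in S$ with $\|\theta-\theta^*\|\le\rho_i$, the map $\zeta$ exists and has norm at most $1/i$ on the ball of radius $i$. For $\rho_{i+1}<\|\theta-\theta^*\|\le\rho_i$, use this $\lambda$ and put
$$T_\theta(s,z)=(\lambda s,\ z+\zeta(s)).\qquad\square$$

**Theorem 2.3.** *A set $S\ni\theta^*$ is a region of stability if, and only if, it is reducible to $M$. Such a region has degree one if $r=0$, and degree at most $j$ if $G$ is a product of $j$ simplices.*

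Proof. Reducibility clearly implies stability. Conversely, let $S$ be a region of stability and fix $\lambda$. If $r=0$, then (F3) gives (2.1).

In general it is enough to find finitely many points $y_i\in\operatorname{int}G$ and polynomials $p_i$, nonnegative on $G$, with
$$\sum p_i(s)=1,\qquad \sum p_i(s)y_i=\lambda s.\tag{2.2}$$
Indeed, (F3) applied to the projection of $F(\theta)$ supplies points $(y_i,z_i)\in F(\theta)$, and $\zeta=\sum p_iz_i$ satisfies (2.1).

For a product of $j$ simplices, let the $y_i$ be the vertices of $\lambda G$. Let the $p_i$ be the corresponding products of barycentric coordinates, one from each factor, as in [2].

For arbitrary $G$, choose the $y_i$ with $\lambda G\subset\operatorname{int}\operatorname{conv}\{y_i\}$. Write (2.2) as $Jp=(1,\lambda s)$, where $J$ has a right inverse $J^+$. Near each point of $G$ this system has a strictly positive affine solution. A partition of unity gives a strictly positive continuous solution on $G$. Approximate it closely by a polynomial map $w$ and take $p=w+J^+((1,\lambda s)-Jw)$. □

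Let $F_*^=(\theta)=\{x:f^k(x,\theta)\le0,\ k\in\mathscr P^=\}$.

**Theorem 2.4.** *The set $S$ has degree one in each of the following cases:*

(i) *$F^*\subset F^=_*(\theta)$ for all $\theta\in S$;*

(ii) *$\operatorname{dist}(y,F_*^=(\theta))\to0$ along $S$ for every $y\in\operatorname{aff}F^*$.*

*In particular, the five regions of* [10] *have degree one.*

Proof. In case (i), (F1) gives (2.1) with $\zeta=0$.

In case (ii), fix $\lambda$ and a simplex containing $\lambda G$, with vertices $y_i$. Apply (F3) to the projection of $F_*^=(\theta)\cap\{\|z\|\le\varepsilon\}$. This gives $(y_i,z_i)\in F^=_*(\theta)$ with $\|z_i\|\le\varepsilon$. Interpolate the $z_i$ affinely. For small $\varepsilon$, (F1) yields (2.1).

The region $M$ satisfies (i). Membership of $\theta$ in $V(\theta^*)$ means that $F^=(\theta^*)\subset F^=(\theta)$ and that $f^k(\cdot,\theta)\le0$ on $F^*$ for $k\in\mathscr P^=\setminus\mathscr P^=(\theta)$. So $V$ also satisfies (i). The other three regions are subsets of these two. □

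**Example 2.5.** Take the linear constraints
$$s_1,s_2\ge0,\quad 1\le s_1+s_2\le2,\quad 0\le z\le\theta s_1,\quad \theta(1-s_2)\le z\le\theta,$$
with $\theta^*=0$. Here $F^*$ is a trapezoid. The choice $z=\theta\min\{s_1,1\}$ shows that $[0,\infty)$ is a region of stability.

Suppose its degree were finite. The last component of $T_\theta(s,0)$, divided by $\theta$, is bounded on the trapezoid. Along a subsequence it therefore converges to a polynomial $p$. This polynomial equals $0$ on the edge $s_1=0$ and $1$ on the edge $s_2=0$. It takes the same values on the lines through these edges, which meet at the origin. Hence the degree is infinite.

## 3. POLYNOMIAL DECOMPOSITIONS IN A POLYHEDRAL CONE

Let $G\subset R^d$ be any convex body. Let $\Gamma\subset R^\kappa$ be a pointed polyhedral cone with nonempty interior. It is *simplicial* if it is generated by a basis.

Call an affine map $\phi:R^d\to R^\kappa$ *positive* if $\phi(G)\subset\Gamma$. Let $\Sigma_\nu$ consist of the finite sums
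$$\sum p_i(s)\gamma_i,\qquad \gamma_i\in\Gamma,\quad p_i\ge0\text{ on }G,\quad\deg p_i\le\nu .$$
The $\gamma_i$ may be taken from any fixed finite set of nonzero generators. A linear form strictly positive on $\Gamma\setminus\{0\}$ then bounds the $p_i$ on $G$ in terms of the sum. Thus $\Sigma_\nu$ is closed under uniform convergence on $G$.

Let $\delta(G,\Gamma)$ be the least $\nu\ge1$ such that $\Sigma_\nu$ contains all positive maps, and let it be $\infty$ if there is none.

**Theorem 3.1.** (i) *If $\Gamma$ is simplicial or $G$ is a simplex, then $\delta(G,\Gamma)=1$.*

(ii) *If $\Gamma$ is not simplicial and has $N$ facets, and $G$ is a product of $j\ge2$ simplices, then*
$$2\le\delta(G,\Gamma)\le\min\{j,\ N-\kappa+1\}.$$

(iii) *In all other cases $\delta(G,\Gamma)=\infty$.*

The criterion for $\delta=1$ is known [1], as is the bound $j$ [2]. The new assertions are (iii) and the bound $N-\kappa+1$.

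We need two lemmas. A triple $(h_1,h_2,u)$ of affine functions is *admissible* if all three are nonnegative on $G$ and $u\le h_1+h_2$ there. A polynomial $p$ *fits* the triple if
$$p=0\ \text{ on } G\cap\{h_1=0\},\qquad p=u\ \text{ on } G\cap\{h_2=0\}.$$

**Lemma 3.2.** *Let $\Gamma$ be nonsimplicial and $\delta(G,\Gamma)\le\nu<\infty$. Then every admissible triple is fitted by a polynomial $p$ of degree at most $\nu$ with $0\le p\le u$ on $G$.*

Proof. Two operations on $\Gamma$ do not increase $\delta$. The first is passage to a facet. If $\phi(G)$ lies in the facet, the coefficients of all generators outside it vanish on $G$.

The second is passage to the image of $\Gamma$ in $R^\kappa/R\gamma$, where $\gamma$ spans an extreme ray. Lift a positive map into this image to an affine map $\phi_0$ into $R^\kappa$. The facet inequalities of $\Gamma$ which are tight at $\gamma$ hold on $\phi_0(G)$. The remaining ones hold after a large multiple of $\gamma$ is added to $\phi_0$. Decompose the resulting positive map and project the decomposition.

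A polytope of dimension at least three which is both simple and simplicial is a simplex [5, §12]. Hence, if $\kappa\ge4$, one of the two operations produces a nonsimplicial cone of dimension $\kappa-1$. We may therefore assume that $\Gamma$ is a cone over a polygon with at least four vertices.

Take generators $\gamma_1,\dots,\gamma_4$ of four consecutive extreme rays, scaled so that $\gamma_1+\gamma_3=\gamma_2+\gamma_4$. The expression
$$\phi=\tau\gamma_1+(h_1-\tau)\gamma_2+(h_2-u+\tau)\gamma_3+(u-\tau)\gamma_4$$
does not depend on $\tau$, so it defines an affine map. The choice $\tau=\min\{h_1,u\}$ shows that this map is positive. Decompose it over the extreme rays with degree at most $\nu$, and let $p$ be the coefficient of $\gamma_1$.

Where $h_1=0$, the value of $\phi$ lies in the facet generated by $\gamma_3,\gamma_4$, so $p=0$. Where $h_2=0$, we have $\phi=u\gamma_1+(h_1-u)\gamma_2$. This lies in the facet generated by $\gamma_1,\gamma_2$, so $p=u$.

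Finally, let $\ell\ge0$ on $\Gamma$ define the facet generated by $\gamma_2,\gamma_3$, normalized by $\ell(\gamma_1)=\ell(\gamma_4)=1$. Then $p\le\ell(\phi)=u$. □

The next lemma uses [2, Theorem 3]: *a polytope is affinely equivalent to a product of simplices if, and only if, $\operatorname{aff}\bigcap H_i=\bigcap\operatorname{aff}H_i$ for every family of its faces*, where $\operatorname{aff}\emptyset=\emptyset$. By induction it suffices to test pairs of faces.

**Lemma 3.3.** (i) *If $G$ is not a polytope, then for every $\nu$ there is an admissible triple fitted by no polynomial $p$ of degree at most $\nu$ with $0\le p\le u$ on $G$.*

(ii) *If $G$ is a polytope but not a product of simplices, some admissible triple is fitted by no polynomial.*

(iii) *If $G$ is a product of at least two simplices, some admissible triple is fitted by no affine function.*

Proof. (i) Exposed points are dense among extreme points [9, Theorem 18.6]. So $G$ has infinitely many exposed points, and hence distinct ones $v_1,v_2$ arbitrarily close together. Choose affine $h_i\ge0$ on $G$ vanishing there only at $v_i$. Scale them so that $h_1+h_2\ge1$ on $G$, and put $u=1$.

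A fitting polynomial has $p(v_2)-p(v_1)=1$. But the polynomials of degree at most $\nu$ bounded by $1$ on $G$ have a common Lipschitz constant there. This is a contradiction when $v_1,v_2$ are close enough.

(ii) There are faces $H_1,H_2$ and a point $s_0\in\operatorname{aff}H_1\cap\operatorname{aff}H_2$ outside $\operatorname{aff}(H_1\cap H_2)$. Let $v$ be affine, zero on $H_1\cap H_2$, with $v(s_0)=1$. Let $g_i\ge0$ on $G$ be affine with $G\cap\{g_i=0\}=H_i$.

After scaling the $g_i$, the inequality $|v|\le g_1+g_2$ holds at the vertices, hence on $G$. Thus $(2g_1,\,2g_2,\,v+g_1+g_2)$ is admissible. A fitting polynomial equals $0$ on $\operatorname{aff}H_1$ and $v+g_1+g_2$ on $\operatorname{aff}H_2$. At $s_0$ this gives $0=1$.

(iii) Let $h_1$ be a barycentric coordinate of the first factor, $h_2=1-h_1$, and $u$ a barycentric coordinate of the second factor. An affine function vanishing on $G\cap\{h_1=0\}$ is constant along the second factor. So it cannot equal $u$ on $G\cap\{h_2=0\}$. □

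Proof of Theorem 3.1. The two lemmas give (iii) and the lower bound in (ii). If $\Gamma$ is simplicial, expand $\phi$ in its generators. If $G$ is a product of $j\geq 1$ simplices, write $\phi=\sum p_v\,\phi(v)$ over the vertices, with $p_v$ the products of barycentric coordinates. This proves (i) and the bound $j$.

For the remaining bound, write $\Gamma=\{y:Ly\ge0\}$ with $L$ an $N\times\kappa$ matrix of rank $\kappa$. Write a positive map as $\phi(s)=\sum_{i=1}^j\phi_i(s_i)$, where $\phi_i$ is affine and $s_i$ ranges over the $i$-th factor. Let $c^i\in R^N$ be the componentwise minimum of $L\phi_i$ on that factor. Positivity gives $\sum c^i\ge0$. Decreasing $c^1$, we arrange that
$$L\phi_i\ge c^i,\qquad \sum c^i=0 .$$

The cone
$$\Big\{\alpha\in R^j_+:\ \sum\alpha_ic^i\in\operatorname{range}L\Big\}$$
is cut out of the orthant by $N-\kappa$ equations. Its extreme rays therefore have at most $N-\kappa+1$ nonzero components, by the count familiar from the Shapley–Folkman lemma. Write $(1,\dots,1)=\sum_t\alpha^t$ with each $\alpha^t$ on an extreme ray.

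Define $y^t$ by $Ly^t=\sum_i\alpha_i^tc^i$. Since $L$ is injective, $\sum_t y^t=0$. The maps
$$\phi^t=\sum_i\alpha^t_i\phi_i-y^t$$
are positive and add up to $\phi$. Each depends on at most $N-\kappa+1$ factors, and so belongs to $\Sigma_{N-\kappa+1}$. □

## 4. LINEAR BINDING CONSTRAINTS

In this section the constraint functions at $\theta^*$ are given, and the $q$ binding ones are affine. A *linear perturbation* is any program $(P,\theta)$ with these functions at $\theta^*$ in which $f^k(\cdot,\theta)$, $k\in\mathscr P^=$, remain affine. The number of parameters is arbitrary.

At $\theta^*$ the binding constraints read $Bz\le0$, with $B$ a $q\times r$ matrix. In a linear perturbation they read
$$B(\theta)z\le\beta_\theta(s),\tag{4.1}$$
where $B(\theta)\to B$ and the affine map $\beta_\theta$ tends to $0$.

Put $\kappa=q-r$. Let $N$ bound the number of extreme rays of the multiplier cone $\{y\ge0:y^TB'=0\}$ for all $B'$ in some neighbourhood of $B$. One may take $N=\binom q{r+1}$.

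**Theorem 4.1.** *Let $F^*$ be nonempty and bounded, and let the binding constraints be affine.*

(i) *If* (A) *holds or $F^*$ is a simplex, then every region of stability of every linear perturbation has degree one.*

(ii) *If* (A) *fails and $F^*$ is a product of $j\ge2$ simplices, then every such region has degree at most $\min\{j,\,N-\kappa+1\}$, and some region has degree at least two.*

(iii) *If* (A) *fails and $F^*$ is not a product of simplices, then some such region has infinite degree.*

*The regions asserted to exist in* (ii) *and* (iii) *can be taken to be intervals $[0,t_0]$, for a one-parameter perturbation of the binding constraints alone.*

Proof. If $r=0$, then (A) holds and Theorem 2.3 applies. Assume $r\ge1$.

*Step 1: the cone of the program.* If $Bz\le0$, then $(0,\varepsilon z)\in F^*$ for small $\varepsilon>0$ by (F1), so $z=0$. By compactness there is $c>0$ such that
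$$\max_k\,(B'z)_k\ge c\|z\|\quad\text{for all $z$ and all $B'$ near $B$}.\tag{4.2}$$
In particular $B$ has rank $r$, and $\kappa\ge1$.

Choose a $\kappa\times q$ matrix $Y$ with $\ker Y=\operatorname{range}B$. Denote its columns by $\gamma_k$ and put $\Gamma=YR^q_+$. Composing $Y$ with the orthogonal projection along $\operatorname{range}B(\theta)$ gives matrices $Y(\theta)\to Y$ with $\ker Y(\theta)=\operatorname{range}B(\theta)$.

The cones $\Gamma(\theta)=Y(\theta)R_+^q$ have nonempty interior, and they are pointed by (4.2). They are dual to the multiplier cones, so they have at most $N$ facets. Moreover,
$$B(\theta)z\le b\ \text{ is solvable}\iff Y(\theta)b\in\Gamma(\theta).\tag{4.3}$$

By (F1), deleting the binding constraint $k$ restores Slater's condition exactly when some $w\in\ker Y$ has $w_i>0$ for all $i\ne k$. This is equivalent to the existence of a strictly positive vector in $e_k+\ker Y$. Therefore
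$$\text{deleting $k$ restores Slater's condition}\iff\gamma_k\in\operatorname{int}\Gamma.\tag{4.4}$$

*Step 2: upper bounds.* Let $S$ be a region of stability, and suppose $\delta(G,\Gamma(\theta))\le\nu$ near $\theta^*$. Fix $\lambda\in(0,1)$. By (F3) and (4.3), the map $s\mapsto Y(\theta)\beta_\theta(\lambda s)$ is positive for $\theta\in S$ near $\theta^*$. It thus equals $Y(\theta)w(s)$ for a polynomial map $w$ of degree at most $\nu$, nonnegative on $G$. Consequently
$$\beta_\theta(\lambda s)-w(s)=B(\theta)\zeta(s)$$
for a polynomial map $\zeta$ of degree at most $\nu$.

For $s\in G$ the point $(\lambda s,\zeta(s))$ satisfies (4.1). By (4.2), $\zeta\to0$ uniformly on $G$, so the remaining constraints hold by (F1). Lemma 2.2 shows that $S$ has degree at most $\nu$.

With Theorem 3.1, this proves the upper bound in (ii), and also (i) for a simplex. To finish (i), we check that (A) makes $\Gamma(\theta)$ simplicial near $\theta^*$. This is clear for $\kappa\le2$. Otherwise (4.4) shows that at most $\kappa$ columns lie on the boundary of $\Gamma$. These columns generate $\Gamma$, so they form a basis. All other columns have strictly positive coordinates in that basis. Both properties persist under small changes of $Y$.

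*Step 3: a nonsimplicial cone of fixed shape.* Suppose (A) fails, so that $\kappa\ge3$. We construct a continuous path $Y(t)$ with $Y(0)=Y$, a fixed nonsimplicial cone $\Gamma_0$, and a bounded continuous family of invertible matrices $U(t)$, $0<t\le t_0$, such that
$$Y(t)R^q_+=U(t)\Gamma_0.\tag{4.5}$$
If $\Gamma$ is nonsimplicial, take $Y(t)=Y$, $\Gamma_0=\Gamma$ and $U(t)=I$.

Otherwise let $\gamma_1,\dots,\gamma_\kappa$ generate $\Gamma$. By (4.4) a further column lies on the boundary. After renumbering, it is $\gamma_{\kappa+1}=\sum_{i=2}^\kappa c_i\gamma_i$ with $c_i\ge0$. Obtain $Y(t)$ by replacing this column with
$$-t\gamma_1+\sum_{i=2}^\kappa(c_i+t)\gamma_i .$$
Let $\Gamma_0$ be generated by $e_1,\dots,e_\kappa$ and $e_0=-e_1+e_2+\dots+e_\kappa$. Then (4.5) holds with $U(t)e_1=t\gamma_1$ and $U(t)e_i=(c_i+t)\gamma_i$ for $i\ge2$.

Up to a factor, the only linear relation among the generators of $\Gamma_0$ is $e_0+e_1=e_2+\dots+e_\kappa$. It has at least two terms on each side. Hence $\Gamma_0$ is pointed and has $\kappa+1$ extreme rays.

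In both cases, obtain $B(t)$ by projecting the columns of $B$ orthogonally onto $\ker Y(t)$. For small $t_0$ its range is $\ker Y(t)$.

*Step 4: lower bounds.* For each integer $\nu$ with $1\le\nu<\delta(G,\Gamma_0)$, choose a positive map $\psi_\nu\notin\Sigma_\nu$ of norm one. Here positivity and $\Sigma_\nu$ refer to $\Gamma_0$. List these maps so that each occurs infinitely often, assign them to the points $t_0/i$, and interpolate linearly. This gives a bounded continuous family of positive maps $\phi_t$, $0<t\le t_0$.

Perturb the binding constraints to (4.1), with $\theta=t$ and
$$\beta_t=t\,Y(t)^+U(t)\phi_t,\qquad\beta_0=0,$$
where $Y(t)^+$ is the Moore–Penrose right inverse. Extend the data constantly outside $[0,t_0]$.

For $s\in\operatorname{int}G$, relations (4.3) and (4.5) give a solution $z_t$ of (4.1). It tends to $0$ by (4.2), and $(s,z_t)\in F(t)$ for small $t$ by (F1). Since $\operatorname{int}G$ is dense in $G$, the interval $[0,t_0]$ is a region of stability.

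Suppose its degree is $\nu<\delta(G,\Gamma_0)$, and write $T_t(s,0)=(\sigma_t(s),\zeta_t(s))$. The polynomial map
$$w_t=\beta_t\circ\sigma_t-B(t)\zeta_t$$
has degree at most $\nu$ and is nonnegative on $G$. By (4.5),
$$\phi_t\circ\sigma_t=t^{-1}U(t)^{-1}Y(t)\,w_t\in\Sigma_\nu .$$
Let $t\to0$ through values with $\phi_t=\psi_\nu$. Since $\sigma_t$ tends to the identity and $\Sigma_\nu$ is closed, we get $\psi_\nu\in\Sigma_\nu$, a contradiction.

The degree is therefore at least $\delta(G,\Gamma_0)$. Theorem 3.1 completes the proof. □

**Example 4.2.** Let the binding constraints be $r$ independent linear equations, written as $2r$ inequalities which may be perturbed separately. Then $\kappa=r$, and for $r\ge2$ no single deletion restores Slater's condition. So (A) holds exactly when $r\le2$.

With two equations, every region has degree one. With three, infinite degree occurs unless $F^*$ is a product of simplices. The unperturbed cone $\Gamma$ is simplicial for every $r$, so its shape alone does not decide the question.

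**Example 4.3.** Let $G=[0,1]^j$ and $r=1$. Let the binding constraints be $l\ge2$ copies of $z\le0$ and two copies of $-z\le0$. Then $\kappa=l+1$ and we may take $N=2l$. The upper bound on the degree is $\mu=\min\{j,l\}$.

It is attained by the usual envelope inequalities for a product (cf. [7]):
$$z\ge0,\qquad z\ge\theta(s_1+\dots+s_\mu-\mu+1),\qquad z\le\theta s_i\quad(i\le\mu),$$
with $z\le\theta$ for any remaining copies. The choice $z=\theta s_1\cdots s_\mu$ shows that $[0,\infty)$ is a region of stability.

The limiting argument of Example 2.5 produces a polynomial equal to $s_1\cdots s_\mu$ at the vertices of $G$. Its mixed difference of order $\mu$ is $1$, so its degree is at least $\mu$. Thus each of the two bounds in (ii) can be attained. We have not determined the exact largest degree for every program in case (ii).

## 5. DEGREE: LINEARITY NOT REQUIRED

Now the given constraint functions $f^k=f^k(\cdot,\theta^*)$ are arbitrary finite convex functions. We allow every continuous perturbation that is convex in $x$. The answer then depends on $F^*$ alone and parallels [2, Theorem 2]. The additional task is to realize the obstructions by perturbing the given functions, without adding constraints or variables.

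**Theorem 5.1.** *Let $F^*$ be nonempty and bounded, with empty interior. The largest degree of a region of stability, over all convex perturbations, is $j$ if $F^*$ is a product of $j$ simplices, and is infinite otherwise. It is attained by a half-line in a one-parameter perturbation.*

Proof. Theorem 2.3 gives the upper bound.

Put $C_k=\{x:f^k(x)\le0\}$, and note that $0\in C_k$. There are indices $k_0,\dots,k_I$, possibly repeated, and linear forms $\ell_i$ such that
$$\ell_i\le0\text{ on }C_{k_i},\qquad\sum\ell_i=0,\qquad\ell_0\ne0 .$$
If some $C_k$ has empty interior, take a nonzero form vanishing on it, together with its negative. Otherwise separate $\prod\operatorname{int}C_k$ from the diagonal of $(R^n)^m$.

All $\ell_i$ vanish on $F^*$. So there is $e\in\{0\}\times R^r$ with $\ell_0(e)=1$.

Let $g:G\to[0,1]$ be continuous, and let $Q$ be the convex hull of its graph. For $t\ge0$ and $x=(s,z)$ define
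$$f^k(x,t)=\min_{0\le\tau\le1}\Big\{f^k(x-t\tau e)+\sqrt t\,\operatorname{dist}((s,\tau),Q)\Big\},$$
and put $f^k(x,t)=f^k(x)$ for $t<0$. These functions are continuous and convex in $x$. The point $(s,0)+tg(s)e$ is feasible for every $s\in G$. Hence $[0,\infty)$ is a region of stability at $0$.

Let $t>0$ and $x_t=(s_t,z_t)\in F(t)$. Let $\tau_i$ attain the minimum for the constraint $k_i$. Then $x_t-t\tau_ie\in C_{k_i}$, and therefore
$$-\sum_{i\ge1}\tau_i\,\ell_i(e)\ \le\ \ell_0(x_t)/t\ \le\ \tau_0.\tag{5.1}$$
Suppose $x_t\to(s,0)\in F^*$ as $t\to0$. Comparison with $\tau=g(s)$, using local Lipschitz continuity of $f^{k_i}$, gives
$$\operatorname{dist}((s_t,\tau_i),Q)\le\|s_t-s\|+O(\sqrt t).$$
If $s$ lies in a face of $G$ on which $g$ is affine, the only point of $Q$ above $s$ is $(s,g(s))$. In that case all $\tau_i\to g(s)$, and (5.1) gives $\ell_0(x_t)/t\to g(s)$.

Suppose now that the half-line has finite degree $\nu$. By (5.1), the polynomials $\ell_0(T_t(s,0))/t$ are uniformly bounded on $G$. A limit point $p$ has degree at most $\nu$ and *agrees with $g$ on every face on which $g$ is affine*, in particular at all extreme points. It remains to choose $g$.

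*If $G$ is not a polytope*, let $v$ be an accumulation point of its extreme points. Take $g$ to be a positive multiple of $\|s-v\|^{1/2}$. Then $p(v)=0$ and $p$ is not Lipschitz at $v$, which is impossible.

*If $G$ is a polytope but not a product of simplices*, take the triple of Lemma 3.3(ii), scaled so that $u\le1$ on $G$. Put $g=\min\{h_1,u\}$. Then $p$ fits the triple, which is impossible.

*If $G$ is a product of $j\ge2$ simplices*, let $g$ be a product of barycentric coordinates, one from each factor. In each factor choose an edge along which that coordinate runs from $0$ to $1$. The mixed difference of $p$ over the resulting $j$-cube is $1$, so $\nu\ge j$. For $j=1$ there is nothing to prove. □

## 6. MISCELLANEOUS APPLICATIONS

A. **Perturbations along Rays.** In the setting of Section 4, with $r\geq 1$, perturb the binding constraints to
$$(B+t\dot B)z\le t\dot\beta(s),\qquad t\ge0,$$
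where $\dot\beta$ is affine. Large degree need not be confined to exceptional directions.

**Theorem 6.1.** *Suppose that $\Gamma$ is not simplicial and $F^*$ is not a product of simplices. For every $\nu$ there is a nonempty open set of directions $(\dot B,\dot\beta)$ for which $[0,\infty)$ is a region of stability of degree greater than $\nu$.*

Proof. Require $Y\dot\beta(G)\subset\operatorname{int}\Gamma$ and $Y\dot\beta\notin\Sigma_\nu$. Both conditions are open. They can be met by adding a small constant from $\operatorname{int}\Gamma$ to a positive map outside $\Sigma_\nu$, which exists by Theorem 3.1.

For $s\in\operatorname{int}G$ there is $z$ with $Bz<\dot\beta(s)$. Then $(s,tz)$ is feasible for small $t$, which proves stability.

Suppose the degree were at most $\nu$, and write $T_t(s,0)=(\sigma_t(s),\zeta_t(s))$. By (4.2), $\zeta_t/t$ is bounded on $G$. A limit point $\zeta$ satisfies $B\zeta\le\dot\beta$ on $G$. Thus $Y\dot\beta=Y(\dot\beta-B\zeta)\in\Sigma_\nu$, a contradiction. □

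B. **Riesz Interpolation.** Classically, a convex body is a simplex exactly when affine functions $a_1,a_2\le b_1,b_2$ on it can always be separated by an affine function (see [8]). For polynomial separation there is only one further finite possibility.

**Theorem 6.2.** *For a convex body $G$, consider the least $\nu\ge1$ such that all affine functions with $\max\{a_1,a_2\}\le\min\{b_1,b_2\}$ on $G$ admit a polynomial $p$ of degree at most $\nu$ with*
$$\max\{a_1,a_2\}\le p\le\min\{b_1,b_2\}\quad\text{on }G.$$
*It equals $1$ for a simplex and $2$ for every other product of simplices. For all remaining bodies no such $\nu$ exists.*

Proof. Take $B=(1,1,-1,-1)^T$ and $\beta=(b_1,b_2,-a_1,-a_2)^T$. Then $\Gamma$ is a cone over a quadrilateral, so $N-\kappa+1=2$. The hypothesis says that $Y\beta$ is positive. As in Step 2 of Section 4, the polynomial $p$ exists exactly when $Y\beta\in\Sigma_\nu$. Apply Theorem 3.1. □

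C. **The Extendibility Hierarchy.** Let $C_A,C_B$ be proper cones and let $G$ be a base of $C_B$. The hierarchy of [2] approximates their minimal tensor product from outside.

By the dual formulation in [2, Section 2.2], level $\nu$ is exact if, and only if, every affine map from $G$ into the dual cone $C_A^*$ has the form $\sum p_i\gamma_i$. Here $\gamma_i\in C_A^*$, and each $p_i$ is a product of $\nu$ affine functions nonnegative on $G$.

**Theorem 6.3.** *Let $C_A$ be polyhedral, of dimension $\kappa$ and with $N$ extreme rays, and let $C_B$ be any proper cone. The hierarchy is exact at some finite level if, and only if, $C_A$ is simplicial or $G$ is a product of simplices. In that case it is exact at level $N-\kappa+1$.*

Proof. Apply Theorem 3.1 to $\Gamma=C_A^*$, which has $N$ facets. Part (iii) gives necessity. The decompositions constructed for the upper bounds use only products of nonnegative affine functions, which gives sufficiency and the stated level. □

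We leave open whether the same criterion for termination holds for nonpolyhedral $C_A$.

## Summary

For a convex program with a nonempty bounded feasible set, every perturbation that is stable for all objectives only enlarges the feasible set, after a parameter-dependent polynomial change of variables tending to the identity. The degree of this change may have to be unbounded.

When the binding constraints are linear and remain so, we characterize the programs for which affine changes always suffice, and those for which bounded degree always suffices. Under arbitrary convex perturbations we find the exact largest degree. The main tool decides when the affine maps from a given convex body into a given pointed polyhedral cone have nonnegative polynomial decompositions of bounded degree.
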